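# Stable Sample-Based Explanations Exist but Are Hard to Compute Unless NP Has Small Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample-based abductive explanation is a subset-minimal set of features that accounts for a prediction on the observed behavior of a classifier. One such explanation can be found in linear time, but a later observation may refute it. This paper asks how often an explanation must be revised as the sample grows, when the observations arrive in a worst-case order fixed in advance. With $m$ features and unlimited computation, the optimal expected number of revisions is $(1+o(1))\,m\ln m$, however many observations arrive. For the standard deletion algorithm with shuffled features, the worst case is exactly $\sum_{k=1}^m\binom mk/k!=e^{(2-o(1))\sqrt m}$. The main result is that a gap of this kind is inherent. Unless NP has subexponential-size circuits, there is a $\delta>0$ such that every randomized polynomial-time explainer makes more than $2^{m^\delta}$ expected revisions in the worst case, for infinitely many $m$. This holds with boolean features and with no restriction on the size of explanations.

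## 1 Introduction

Logic-based explainable AI (XAI) justifies a prediction by a set of features that provably suffices for it. When the classifier is a black box, sufficiency can instead be required on a sample of its behavior [Cooper and Amgoud, 2023]. The resulting sample-based abductive explanations (sbAXps) are cheap to obtain. A deletion algorithm finds one in time $\mathcal O(mn)$, for $m$ features and $n$ observations [Marques-Silva *et al.*, 2025].

These explanations are provisional. Marques-Silva *et al.* [2025] call sbAXps *optimistic*, because a larger sample may refute them. Amgoud *et al.* [2024] prove that an explainer which always returns subset-minimal explanations must sometimes withdraw one. Neither result says how often this has to happen. A sample can have exponentially many sbAXps, so an explainer has much freedom to look for one that lasts. Can it use this freedom efficiently?

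This paper answers the question in three steps. First, it shows that stable explanations exist. Deterministic explainers can be forced to make $2^m-1$ revisions, but the randomized optimum is $(1+o(1))\,m\ln m$ on streams that do not depend on the explainer's coins. Second, it determines the exact worst case of the deletion algorithm with a random order of the features, which is $e^{(2-o(1))\sqrt m}$. Third, it proves that every polynomial-time explainer needs $2^{m^{\Omega(1)}}$ revisions for infinitely many $m$, unless NP has subexponential-size circuits. The third result involves no objective such as explanation size. Every sbAXp is an acceptable answer, and one is always available in linear time.

Section 2 fixes the notation. Section 3 defines revisions and settles two baseline cases. Section 4 contains the algorithms and the hardness result. Section 5 discusses earlier work and the origin of the techniques, and Section 6 concludes.

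## 2 Preliminaries

**Sample-based explanations.** We follow [Marques-Silva *et al.*, 2025]. A classifier $\kappa$ is defined on features $\mathcal F=\{1,\dots,m\}$, and $\mathbf v$ is the point to be explained. Each sampled point $\mathbf x$ with $\kappa(\mathbf x)\ne\kappa(\mathbf v)$ contributes the nonempty *row* $\{i: x_i\ne v_i\}$. A set $X\subseteq\mathcal F$ is a weak explanation (sbWAXp) if it intersects every row. It is an sbAXp if it is subset-minimal with this property.

Any collection of nonempty sets can occur as the rows. It suffices to take boolean features, $\mathbf v=\mathbf 0$, and a classifier that separates $\mathbf v$ from all other points.

**Free sets.** It is convenient to work with complements. A set $Q\subseteq\mathcal F$ is *free* if it contains no row. Thus $X$ is an sbAXp exactly when $\mathcal F\setminus X$ is a maximal free set. The free sets form a *complex*, i.e. a family that contains $\emptyset$ and is closed under taking subsets.

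**The deletion algorithm.** Start from $Q=\emptyset$, scan the features in a given order, and add each feature to $Q$ if the result is free. Return $\mathcal F\setminus Q$. Algorithm 1 of [Marques-Silva *et al.*, 2025] implements this in time $\mathcal O(mn)$.

**Example 1.** *The first running example of [Marques-Silva et al., 2025] has rows $\{1,2,3,4\}$, $\{1,2,4\}$, $\{1,2\}$ and $\{1,4\}$. Its sbAXps are $\{1\}$ and $\{2,4\}$. Their second example enlarges the sample, and the sbAXps become $\{1,2\}$ and $\{2,4\}$. An explainer that reported $\{1\}$ must revise its answer, whereas one that reported $\{2,4\}$ need not.*

**Complexity assumption.** We say that NP has subexponential-size circuits if every problem in NP has circuits of size $\mathcal O(2^{N^\gamma})$ on inputs of length $N$, for every $\gamma>0$. By NP-completeness, the negation is equivalent to the following statement, which is implied by the non-uniform exponential time hypothesis.

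**Hypothesis 1.** *For some $\gamma\in(0,1]$ and infinitely many $N$, 3-colorability of $N$-vertex graphs has no circuit of size at most $2^{N^\gamma}$.*

## 3 Revisions of Sample-Based Explanations

**Definitions.** A *stream* is a sequence of distinct rows. Let $\mathcal D_t$ be the complex of free sets after $t$ rows, so that $2^{\mathcal F}=\mathcal D_0\supseteq\mathcal D_1\supseteq\cdots$. Conversely, any decreasing sequence of complexes appears along some stream: at each step, insert as rows the sets that leave the complex.

An *explainer* knows $m$ and reads the rows one at a time. After $t$ rows it outputs an sbAXp $X_t$ of those rows, with $X_0=\emptyset$. A *revision* is a step with $X_t\ne X_{t-1}$. For an explainer $\mathsf E$, let $R_{\mathsf E}(m)$ be the maximum, over all streams on $m$ features, of the expected number of revisions. The stream is fixed before the explainer makes its random choices.

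An explainer is *polynomial-time* if it processes the first $t$ rows in time polynomial in $m+t$. It may store the whole sample and draw uniform integers from ranges of size at most $m$.

**Two baselines.** Revisions are easy to avoid when the future is known. Without that knowledge, deterministic explainers cannot avoid them at all.

**Proposition 1.** *If the stream is known in advance, then $m$ revisions suffice, and they can be necessary. Every deterministic explainer has $R_{\mathsf E}(m)=2^m-1$.*

*Proof.* For a known stream of $n$ rows, choose any sbAXp $X_n$ and work backwards. Each $X_t$ is an sbWAXp of the first $t-1$ rows, so it contains an sbAXp $X_{t-1}$ of those rows. The resulting chain changes at most $m$ times. The rows $\{1\},\dots,\{m\}$ force $m$ revisions.

Against a deterministic explainer, repeatedly insert its current maximal free set $Q$ as the next row. This forces a revision and removes only $Q$ from the complex. The process continues until $\emptyset$ is the only free set, which takes $2^m-1$ steps. No stream is longer. □

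## 4 Algorithms & Complexity Results

### 4.1 Algorithms

**An asymptotically optimal explainer.** We first place no limit on running time.

**Proposition 2.** *The least value of $R_{\mathsf E}(m)$ over all randomized explainers is $(1+o(1))\,m\ln m$.*

*Proof. Upper bound.* Let $m\ge3$, $\varepsilon=1/\ln m$ and $\lambda=m/\varepsilon$. Give each $Q\subseteq\mathcal F$ the weight $w(Q)=\lambda^{|Q|}$. Before the stream starts, draw for each $Q$ an independent exponential variable of rate $w(Q)$. At every step, select the maximal free set whose variable is least.

Let $\mathcal M_t$ be the family of maximal sets of $\mathcal D_t$, and let $Z_t=w(\mathcal D_t)$ be the total weight of $\mathcal D_t$. A non-maximal free set has a free one-element extension, which weighs $\lambda$ times as much. Each set is such an extension of at most $m$ sets. Hence $w(\mathcal M_t)\ge(1-\varepsilon)Z_t$.

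Every set in $\mathcal M_{t-1}\setminus\mathcal M_t$ lies in $\mathcal D_{t-1}\setminus\mathcal D_t$. Every set in $\mathcal M_t\setminus\mathcal M_{t-1}$ has a one-element extension there. Therefore
$$w(\mathcal M_{t-1}\triangle\mathcal M_t)\le(1+\varepsilon)(Z_{t-1}-Z_t).$$
Within any fixed family, a set has the least variable with probability proportional to its weight. A revision requires the least variable of $\mathcal M_{t-1}\cup\mathcal M_t$ to lie in the symmetric difference. Its probability is thus at most
$$\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{Z_{t-1}-Z_t}{Z_{t-1}}\le\frac{1+\varepsilon}{1-\varepsilon}\,\ln\frac{Z_{t-1}}{Z_t}.$$
Summing over $t$ gives the bound, since $Z_0=(1+\lambda)^m$ and $Z_t\ge1$.

*Lower bound.* Let $\Delta=\lceil\ln m\rceil$. We build a random stream with one phase for each multiple $k$ of $\Delta$ in $[0,m-m/\Delta]$, in decreasing order. Phase $k$ starts from the complex of all sets of size at most $k+\Delta$. Its $M=\binom m{k+\Delta}$ largest sets are discarded one at a time, in uniformly random order. Throughout the phase, the complex consists of the sets of size at most $k$ and the subsets of the surviving largest sets.

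Each $k$-set lies in $L=\binom{m-k}{\Delta}$ of the largest sets. Suppose that $\rho\ge2mM/L$ largest sets survive. The probability that some $k$-set lies in none of them is at most $2^m(1-L/M)^\rho\le e^{-m}$. Otherwise the maximal free sets are exactly the survivors, and the one held by the explainer is discarded next with probability $1/\rho$. So the expected number of revisions in the phase is at least
$$(1-e^{-m})\sum_{\rho=\lceil2mM/L\rceil}^{M}\frac1\rho\ \ge\ (1-e^{-m})\ln\frac L{3m}.$$
Since $L\ge(m/\Delta^2)^\Delta$, this is at least $(1-o(1))\Delta\ln m$. There are $(1-o(1))m/\Delta$ phases. Averaging gives a fixed stream with the claimed number of revisions. □

**Shuffled deletion.** The explainer above handles exponentially many sets. An efficient alternative is to draw one uniformly random order of the features, and to run the deletion algorithm in that order after every row.

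**Example 2.** *Consider the stream $\{1,2\},\{2\},\{1\}$. The order $\langle1,2\rangle$ yields the explanations $\emptyset,\{2\},\{2\},\{1,2\}$. The order $\langle2,1\rangle$ yields $\emptyset,\{1\},\{2\},\{1,2\}$. The expected number of revisions is $5/2$.*

**Proposition 3.** *Shuffled deletion has*
$$R_{\mathsf E}(m)=\sum_{k=1}^m\frac1{k!}\binom mk=e^{(2-o(1))\sqrt m}.$$

*Proof.* For a fixed order, the scan selects the lexicographically greatest free set. This set changes only when it ceases to be free. So the number of revisions is one less than the number of distinct selected sets.

Put $\Phi(m)=\sum_{k=0}^m\binom mk/k!$. The identity $\sum_{j<m}\binom jk=\frac m{k+1}\binom{m-1}k$ and Pascal's rule give
$$\Phi(m)=\Phi(m-1)+\frac1m\sum_{j=1}^m\Phi(j-1),\qquad\Phi(0)=1.\tag{1}$$
We show by induction that any decreasing sequence of complexes on $m$ features has at most $\Phi(m)$ distinct selected sets in expectation. Number the features so that $\{j\}$ remains free at least as long as $\{j+1\}$. Condition on $j$ being scanned first.

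- While $\{j\}$ is free, the scan takes $j$ and continues in the complex $\{Q\subseteq\mathcal F\setminus\{j\}:Q\cup\{j\}\in\mathcal D_t\}$. This contributes at most $\Phi(m-1)$ sets in expectation.
- Afterwards, all free sets lie within $\{1,\dots,j-1\}$. This contributes at most $\Phi(j-1)$.

In both parts the order of the remaining features is uniform. Linearity of expectation and (1) complete the induction.

For tightness, insert all nonempty sets $Y$ in decreasing order of $\sum_{i\in Y}2^{i-1}$. Up to repetitions and renaming, the two parts are then the sequences given by the same rule on $m-1$ and $j-1$ features. They select different sets, so equality holds throughout.

Finally, $\Phi(m)\le\sum_k m^k/(k!)^2\le e^{2\sqrt m}$, and the term $k=\lfloor\sqrt m\rfloor$ of $\Phi(m)$ is $e^{2\sqrt m-\mathcal O(\log m)}$. □

### 4.2 Complexity Results

We now show that a stable polynomial-time explainer yields small circuits for NP.

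**Theorem 1.** *There is an absolute integer constant $b$ with the following property. Let $\mathsf E$ be a randomized polynomial-time explainer, let $N$ be sufficiently large (depending on $\mathsf E$), and let $d$ be an integer with $\log_2N\le d\le N$. If $R_{\mathsf E}(N^b)\le2^{d-2}$, then 3-colorability of $N$-vertex graphs has a circuit of size at most $2^{d^b}$.*

**Corollary 1.** *The following hold, already for boolean features.*

1. *Under Hypothesis 1, there is a $\delta>0$ such that every randomized polynomial-time explainer has $R_{\mathsf E}(m)>2^{m^\delta}$ for infinitely many $m$.*
2. *Unless NP has circuits of size $2^{(\log N)^{\mathcal O(1)}}$, no randomized polynomial-time explainer has $R_{\mathsf E}(m)\le2^{(\log m)^{\mathcal O(1)}}$.*

*Proof.* For the first claim, take $d=\lfloor N^{\gamma/b}\rfloor$, $m=N^b$ and $\delta=\gamma/(2b^2)$. For the second, suppose that $R_{\mathsf E}(m)\le2^{(\log_2m)^a}$ for some $a\ge1$ and all large $m$, and take $d=\lceil(b\log_2N)^a\rceil+2$. □

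**Outline.** The stream runs a binary counter with $d$ digits. Each digit equal to 0 carries a 3-colorable graph whose coloring has not been revealed. We arrange that an sbAXp can survive the next increment only if it certifies that one of these graphs is colorable. When a digit becomes 1, a proof of colorability for its graph is revealed, and the less significant digits receive fresh graphs.

The difficulty is that rows are never removed, yet the same polynomially many features must serve all $2^d$ counter values. Lemma 2 makes this reuse possible. In exchange, an explanation commits only to short lists of proof symbols, and it can mix proofs for different graphs. Lemma 1 supplies a proof system that tolerates both.

Below, $N$ is large, $\log_2N\le d\le N$, and the constants in $\mathcal O(1)$ are absolute.

**A proof system with fixed tests.** We need a robust probabilistically checkable proof (PCP) in which the positions read by a test do not depend on the graph. Section 4.3 derives it from the low-degree test.

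**Lemma 1.** *There are a set $A$ of positions, an alphabet $\Sigma$, and a family $\mathcal J$ of subsets of $A$ that covers $A$, all depending only on $N$ and $d$. They satisfy $|A|,|\Sigma|,|\mathcal J|\le N^{\mathcal O(1)}$, and each test $J\in\mathcal J$ has size $d^{\mathcal O(1)}$. Every $N$-vertex graph $G$ determines sets $\mathrm{Acc}(G,J)\subseteq\Sigma^J$, computable in time $2^{d^{\mathcal O(1)}}$, such that:*

1. *If $G$ is 3-colorable, then some $\pi_G:A\to\Sigma$ has $\pi_G|_J\in\mathrm{Acc}(G,J)$ for every $J$.*
2. *Otherwise, for all lists $\Lambda(u)\subseteq\Sigma$, $u\in A$, of size at most $s$,*
$$\mathrm{val}_G(\Lambda):=\mathop{\mathbb E}_{J\in\mathcal J}\ \max_{g\in\mathrm{Acc}(G,J)}\ \Pr_{u\in J}\,[g(u)\in\Lambda(u)]\ \le\ s\,d^{-7},$$
*where an empty maximum is 0.*

**Reusable blocks of features.** Set $s=48d^5$ and $U=\{1,\dots,s\}$. Note that $|\Sigma|\le2^{d^2}$, because $N\le2^d$. Let $\bot\notin\Sigma$ stand for a symbol that has not been revealed.

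**Lemma 2.** *There are complexes $\mathcal W^i_a$ on $U$, for $1\le i\le d$ and $a\in\Sigma\cup\{\bot\}$, such that:*

1. *If $Q$ is maximal in $\mathcal W^1_{a_1}\cap\dots\cap\mathcal W^d_{a_d}$ and $a_i=\bot$, then $Q\notin\mathcal W^i_\sigma$ for every $\sigma\in\Sigma$.*
2. *If $Q\notin\mathcal W^i_\bot$, or if $Q\notin\mathcal W^j_a$ for some $j>i$ and some $a$, then $Q\in\mathcal W^i_\sigma$ for at most $s$ symbols $\sigma\in\Sigma$.*

*Proof.* Let $\Gamma=2^{2d^2}$, so that $\Gamma\ge4s|\Sigma|$, and let $k_i=2id^3$. A *generator* is a random subset of $U$ that includes each element independently with probability $2^{-1/d}$. It contains a given set of size $k_i$ with probability $\Gamma^{-i}$.

Let $\mathcal W^i_\bot$ consist of all subsets of $s\Gamma^i$ generators. Let each $\mathcal W^i_\sigma$ consist of all subsets of $s\Gamma^{i-1}$ generators. All generators are independent. Each of the following statements fails with probability $o(1)$.

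(a) *Every complex with $s\Gamma^j$ generators contains all sets of size at most $k_j$.* A given set is missed with probability at most $(1-\Gamma^{-j})^{s\Gamma^j}\le e^{-s}$. There are at most $d(|\Sigma|+1)2^s$ choices of a complex and a set.

(b) *For each $i$, every set of size greater than $k_i$ lies in $\mathcal W^i_\sigma$ for at most $s$ symbols $\sigma$.* It lies in each with probability at most $s/\Gamma$, independently. So it lies in $s$ or more with probability at most $(|\Sigma|s/\Gamma)^s\le4^{-s}$. There are at most $d2^s$ choices of $i$ and the set.

(c) *No intersection of $d$ generators is contained in a further generator.* An element lies in the intersection and outside the further generator with probability $\frac12(1-2^{-1/d})\ge\frac1{4d}$. Containment thus has probability at most $e^{-s/(4d)}=e^{-12d^4}$. There are at most $\Gamma^{d+2}$ generators, and so at most $\Gamma^{(d+2)(d+1)}\le2^{12d^4}$ choices.

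Fix generators that satisfy all three statements. A maximal member of $\bigcap_j\mathcal W^j_{a_j}$ is an intersection of one generator from each of these complexes, so (c) gives the first claim. In the second claim, (a) implies $|Q|>k_i$, and (b) applies. □

**The stream.** The features are $A\times U$. A set $Q$ of features has one *block* $Q_u\subseteq U$ for each position $u\in A$. For every binary string $\nu$ of length less than $d$, fix a 3-colorable graph $G_\nu$, and write $\pi_\nu=\pi_{G_\nu}$.

The counter $\tau$ runs through $\{0,1\}^d$ in lexicographic order. Write $\tau_{<i}$ for its first $i-1$ digits. Level $i$ is *open* at $\tau$ if $\tau_i=0$. Define
$$a_i^\tau(u)=\begin{cases}\bot&\text{if }\tau_i=0,\\ \pi_{\tau_{<i}}(u)&\text{if }\tau_i=1.\end{cases}$$
The block $Q_u$ is *idle* at $\tau$ if $Q_u\in\bigcap_{j=1}^d\mathcal W^j_{a^\tau_j(u)}$. For an open level $i$, its list is
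$$\Lambda_i^\tau(u)=\bigl\{\sigma\in\Sigma:\ Q_u\in\mathcal W^i_\sigma,\ \text{ and }Q_u\in\mathcal W^j_{a_j^\tau(u)}\text{ for all }j<i\bigr\}.$$
We say that $Q$ *passes* the test $J$ at $\tau$ if one can choose $g_i\in\mathrm{Acc}(G_{\tau_{<i}},J)$ for each open level $i$ so that, for every $u\in J$,
$$Q_u\text{ is idle at }\tau,\quad\text{or}\quad g_i(u)\in\Lambda_i^\tau(u)\text{ for some open level }i.\tag{2}$$
Let $\mathcal D^\tau$ be the family of sets that pass all tests at $\tau$. Removing features keeps idle blocks idle and can only enlarge lists. The empty set passes every test. Hence $\mathcal D^\tau$ is a complex.

The stream has one batch for each $\tau$. The batch lists, in a fixed order and omitting repeated rows, every set $Y\subseteq J\times U$ that fails $J$ at $\tau$, for all $J\in\mathcal J$. Passing $J$ is inherited by subsets and depends only on the blocks in $J$. Therefore $Q\in\mathcal D^\tau$ exactly when $Q$ contains none of these sets $Y$.

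**Lemma 3.** *Let $\tau'$ be the successor of $\tau$.*

1. *$\mathcal D^{\tau'}\subseteq\mathcal D^\tau$. Consequently, the free sets after any batch are exactly the members of its complex.*
2. *If $Q$ is maximal in $\mathcal D^\tau$ and has an idle block at $\tau$, then $Q\notin\mathcal D^{\tau'}$.*
3. *If $Q\in\mathcal D^\tau$ has no idle block at $\tau$, then all its lists have size at most $s$, and some open level $i$ has $\mathrm{val}_{G_{\tau_{<i}}}(\Lambda_i^\tau)\ge1/d$.*

*Proof.* Let $p$ be the last open level of $\tau$, so that $\tau'=\tau_{<p}10\cdots0$. Put $\pi=\pi_{\tau_{<p}}$. The open levels $i<p$, their graphs and their lists are the same at $\tau$ and $\tau'$. Level $p$ is not open at $\tau'$. Moreover, the definitions give:

(∗) If a block $Q_u$ is idle at $\tau'$, or has a nonempty list at $\tau'$ at some level $i>p$, then $\pi(u)\in\Lambda_p^\tau(u)$.

For the first claim, suppose that $Q$ passes $J$ at $\tau'$. Keep the maps $g_i$ for the open levels $i<p$, and set $g_p=\pi|_J$. By (∗), condition (2) holds at $\tau$.

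For the second claim, let $Q_u$ be idle. Replacing it by a larger idle block preserves (2) for all tests. So $Q_u$ is maximal in $\bigcap_j\mathcal W^j_{a_j^\tau(u)}$. By Lemma 2(1), all its lists at $\tau$ are empty. Its lists at $\tau'$ at levels $i<p$ are therefore empty too. By (∗), it is not idle at $\tau'$, and its remaining lists at $\tau'$ are empty. Thus $Q$ fails at $\tau'$ every test that contains $u$.

For the third claim, fix $u$ and let $j$ be the first level with $Q_u\notin\mathcal W^j_{a_j^\tau(u)}$. The lists at open levels $i>j$ are empty. Those at open levels $i\le j$ have size at most $s$, by Lemma 2(2). Since no block is idle, (2) shows that in each test the agreement fractions of the maps $g_i$ with their lists sum to at least 1. Averaging over the tests gives $\sum_{i\text{ open}}\mathrm{val}_{G_{\tau_{<i}}}(\Lambda_i^\tau)\ge1$. □

**Proof of Theorem 1.** The construction has $|A|s=N^{\mathcal O(1)}$ features. Pad their number to $N^b$ with features that occur in no row, and hence in no sbAXp. There are at most $|\mathcal J|\,2^{s\max|J|}=2^{d^{\mathcal O(1)}}$ rows. Given the complexes of Lemma 2 and the graphs and proofs involved, each batch can be computed by exhaustive search in time $2^{d^{\mathcal O(1)}}$.

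Let $\mu$ be any distribution on 3-colorable $N$-vertex graphs. We construct a circuit that accepts no uncolorable graph and accepts a $\mu$-random graph with probability at least $1/(2d)$.

Fix one proof $\pi_G$ for each colorable $G$. Draw all the graphs $G_\nu$ independently from $\mu$, and run $\mathsf E$ on the resulting stream. Let $Q^\tau$ be the complement of its output after batch $\tau$. If $\tau$ has a successor and $Q^\tau$ has an idle block, then Lemma 3(2) forces a revision during the next batch. There are $2^d-1$ such values of $\tau$, and at most $2^{d-2}$ expected revisions. So for some such $\tau$, the set $Q^\tau$ has no idle block with probability at least $1/2$.

By Lemma 3(3), there is a fixed open level $i$ of this $\tau$ such that, with $\nu=\tau_{<i}$, the following event has probability at least $1/(2d)$:
$$\text{all lists }\Lambda_i^\tau(u)\text{ of }Q^\tau\text{ have size at most }s,\quad\text{and}\quad\mathrm{val}_{G_\nu}(\Lambda_i^\tau)\ge1/d.\tag{3}$$
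Fix the random choices of $\mathsf E$ and all graphs other than $G_\nu$ so that this probability bound still holds.

The batches up to $\tau$ do not use $\pi_\nu$. Indeed, that proof is used only at counter values that begin with $\nu1$, whereas $\tau$ begins with $\nu0$. So a circuit can take a graph $G$ as input, put it in the place of $G_\nu$, compute these batches, simulate $\mathsf E$, and accept if (3) holds. The complexes, the fixed random choices, and the other graphs with their proofs are hard-wired. If an empty row arises, the circuit rejects. By Lemma 1(2), it accepts no uncolorable graph, since $sd^{-7}=48/d^2<1/d$.

Apply this construction repeatedly, each time with $\mu$ uniform on the colorable graphs not yet accepted. There are fewer than $2^{N^2}$ graphs, so $2dN^2$ rounds suffice. The disjunction of the resulting circuits decides 3-colorability. Its size is polynomial in $N^b2^{d^{b_0}}$, where $b_0$ is absolute and the polynomial depends only on $\mathsf E$. Choose $b>b_0\ge1$, large enough for the padding. As $N\le2^d$, the size is at most $2^{d^b}$ for large $N$. □

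### 4.3 Proof of Lemma 1

We use the following result, in which degree means total degree.

**Low-degree test** [Harsha *et al.*, 2024, Theorem 1.5]. *There is an absolute constant $C$ such that the following holds for every finite field $\mathbb K$ of size $q$, every dimension $r$, every degree $D$, and every $\theta\in(0,1)$ with $q>D\theta^{-C}$. Let $f:\mathbb K^r\to\mathbb K$, and assign to each line $\ell$ a polynomial $g_\ell$ of degree at most $D$. If $\Pr_{\ell,\,u\in\ell}[g_\ell(u)=f(u)]\ge\varepsilon>\theta$, then some polynomial of degree at most $D$ agrees with $f$ on a fraction at least $\varepsilon-\theta$ of the points.*

**Construction.** Let $k$ be least with $d^k\ge N$, so that $k\le d$ and $d^k\le N^2$. Put
$$D=6d^2,\qquad h=6k+2,\qquad\eta=d^{-9},\qquad\theta=\eta^2.$$
Let $\mathbb K$ be a field of prime size $q\in[d^B,2d^B]$. Here $B$ is an absolute constant, large enough for the low-degree test and for the inequalities below. Set $A=\mathbb K^k\times\mathbb K^k$ and $\Sigma=\mathbb K^h$. The tests are the planes $J=\ell_1\times\ell_2$, where $\ell_1$ and $\ell_2$ are lines of $\mathbb K^k$. The stated size bounds follow.

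Fix $H\subseteq\mathbb K$ of size $d$, and let $V(t)=\prod_{z\in H}(t-z)$. After adding isolated vertices, identify the vertices of $G$ with $H^k$. Let $\mathrm{Eq}$ and $\mathrm{Adj}$ be the polynomials of individual degree less than $d$ that extend the indicators of equality and adjacency on $H^k\times H^k$.

Write a position as $u=(x,y)$, and a symbol as $(\alpha,\beta,(p_{e,j}))$ with $1\le e\le3$ and $1\le j\le2k$. Consider the equations
$$\begin{aligned}\alpha(\alpha-1)(\alpha-2)&=\textstyle\sum_jV(u_j)\,p_{1,j},\\ \mathrm{Eq}(x,y)\,(\alpha-\beta)&=\textstyle\sum_jV(u_j)\,p_{2,j},\\ \mathrm{Adj}(x,y)\,\bigl((\alpha-\beta)^2-1\bigr)\bigl((\alpha-\beta)^2-4\bigr)&=\textstyle\sum_jV(u_j)\,p_{3,j}.\end{aligned}\tag{4}$$
A map $g:J\to\Sigma$ belongs to $\mathrm{Acc}(G,J)$ if:

- its components are polynomials of degree at most $D$ on $J$;
- its component $\alpha$ does not depend on $y$, and its component $\beta$ does not depend on $x$;
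- it satisfies (4) at every point of $J$.

Exhaustive search computes these sets within the stated time.

**Completeness.** Extend a proper coloring $H^k\to\{0,1,2\}$ to a polynomial $\chi$ of individual degree less than $d$. Take $\alpha=\chi(x)$ and $\beta=\chi(y)$. The left sides of (4) have degree at most $D$ and vanish on $H^{2k}$. Successive division by $V(u_1),\dots,V(u_{2k})$ therefore leaves remainder zero. The quotients are the required polynomials $p_{e,j}$.

**Soundness.** Let $G$ be uncolorable. Fix $f:A\to\Sigma$, and fix an accepted map $g_J$ for each test that has one. It suffices to show that $g_J(u)=f(u)$ with probability at most $d^{-7}$, over a random test $J$ and a random $u\in J$. The claim for lists follows by drawing each $f(u)$ uniformly from $\Lambda(u)$, or arbitrarily if that list is empty.

Call a map on $A$ *low-degree* if all its components have degree at most $D$. Call a test *heavy* if $g_J$ exists and agrees with $f$ on a fraction at least $2\eta$ of $J$.

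*Step 1: a low-degree map $P:A\to\Sigma$ is accepted on at most a fraction $5D/q$ of the tests.*

Suppose that its component $\alpha$ depends on $y$. Then $\alpha(x,y)-\alpha(x,y')$ is a nonzero polynomial. By the Schwartz–Zippel lemma, it vanishes with probability at most $D/q$, and conditioning on $y\ne y'$ can only lower this probability. The conditioned triple can be sampled within a random test, so $P$ is accepted with probability at most $D/q$. The case where $\beta$ depends on $x$ is symmetric.

Otherwise, some equation of (4) fails as a polynomial identity, since $\alpha$ would else give a proper coloring. That equation has degree at most $5D$, and a random point of a random test is uniform in $A$.

*Step 2: for $\rho\in\{\eta,\theta\}$, at most $2/\rho$ low-degree maps agree with a given map on a fraction at least $\rho$ of $A$.*

The agreement sets of two distinct low-degree maps overlap in density at most $D/q\le\rho^2/8$. By inclusion–exclusion, $\lceil2/\rho\rceil\le3/\rho$ such sets would have a union of density at least $2-9/16>1$.

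*Step 3: decoding one component.*

Let $\mathcal L_j$ be the set of low-degree polynomials that agree with the component $f_j$ on a fraction at least $\theta$ of $A$. We show that, with probability at most $8\eta$, a test is heavy while the $j$-th component of $g_J$ is not the restriction of a member of $\mathcal L_j$.

Call a point *covered* if $f_j$ agrees there with a member of $\mathcal L_j$. Obtain $f'$ from $f_j$ by assigning independent uniform values to the covered points. A fixed low-degree polynomial agrees with $f'$ at fewer than $\theta|A|$ uncovered points. By Hoeffding's inequality, it agrees at no more than $2\theta|A|$ covered points, except with probability $e^{-2\theta^2|A|}$. There are at most $q^{(D+1)^{2k}}<e^{2\theta^2|A|}$ low-degree polynomials. So we can fix $f'$ to have agreement less than $3\theta$ with all of them. By the low-degree test, every assignment of polynomials of degree at most $D$ to lines has agreement less than $4\theta$ with $f'$.

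Call a line of $A$ *oblique* if both halves of its direction are nonzero. At least half of all lines are oblique, and each oblique line lies in exactly one test $J$. Assign to it the restriction of the $j$-th component of $g_J$, when $g_J$ exists. Assign zero to all other lines. A random point on a random oblique line yields a uniform test and a uniform point in it. Hence, with probability at most $8\theta$, the point $u$ is uncovered and the $j$-th component of $g_J$ agrees with $f_j$ at $u$.

Now suppose that $J$ is heavy and that this component is not a restriction from $\mathcal L_j$. Its agreements with $f_j$ at covered points form at most a fraction $|\mathcal L_j|D/q\le\eta$ of $J$. So its agreements at uncovered points form at least a fraction $\eta$. Such tests have probability at most $8\theta/\eta=8\eta$.

*Step 4: combining the components.*

Let $\mathcal P_j$ be the set of low-degree maps that agree with $(f_1,\dots,f_j)$ on a fraction at least $\eta$ of $A$, with $\mathcal P_0$ containing only the empty tuple.

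Two independent points of a random test are within total variation distance $2/q$ of two independent points of $A$. So the density of a fixed subset of $A$ within a random test has variance at most $2/q$. Consider the event that some member of $(\mathcal P_{j-1}\times\mathcal L_j)\setminus\mathcal P_j$ agrees with $(f_1,\dots,f_j)$ on a fraction at least $2\eta$ of $J$. By Chebyshev's inequality and Step 2, its probability is at most
$$\frac2\eta\cdot\frac2\theta\cdot\frac2{q\eta^2}\le\eta.$$

Suppose that a heavy test avoids this event and the event of Step 3, for every $j\le h$. By induction on $j$, the first $j$ components of $g_J$ are the restriction of a member of $\mathcal P_j$. In particular, some member of $\mathcal P_h$ is accepted on $J$. By Steps 1 and 2, this has probability at most $(2/\eta)(5D/q)\le\eta$.

Thus a test is heavy with probability at most $(9h+1)\eta$. The overall agreement is at most $(9h+3)\eta\le80d^{-8}\le d^{-7}$. □

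**Summary.** Table 1 collects the results.

| Explainer | Worst-case expected revisions |
|---|---|
| Best with the stream known in advance | $m$ |
| Best randomized, unlimited time | $(1+o(1))\,m\ln m$ |
| Any randomized, polynomial time | $>2^{m^\delta}$ for infinitely many $m$, under Hypothesis 1 |
| Shuffled deletion | $\sum_{k=1}^m\binom mk/k!=e^{(2-o(1))\sqrt m}$ |
| Any deterministic | $2^m-1$ |

Table 1: Revisions of sbAXps on streams with $m$ features

## 5 Related Work

Sample-based abductive explanations are due to [Cooper and Amgoud, 2023]. Their hitting-set description and the linear-time algorithm are taken from [Marques-Silva *et al.*, 2025]. The closest earlier statement about growing samples is the incompatibility of success, irreducibility and monotonicity for feasible and valid explainers [Amgoud *et al.*, 2024, Theorem 1]. It shows that some revision is unavoidable, but does not count revisions. An and Cao [2024] give online algorithms for the related notion of relative keys, with succinctness as the objective. Kostrzewa *et al.* [2026] repair counterfactual explanations as the classifier changes. Here the classifier is fixed and only the evidence grows.

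Maximal free sets are the maximal independent sets of a hypergraph, so all our bounds apply to maintaining such a set under edge insertions. For graphs, random-order greedy makes a constant expected number of adjustments per update [Censor-Hillel *et al.*, 2016]. The nearest computational separation that we know concerns submodular maximization with constant recourse. There, unlimited computation achieves ratio $2/3$ [Dütting *et al.*, 2025], whereas the threshold for polynomially many oracle queries is $2-\sqrt2$ [Fu *et al.*, 2026]. That separation is unconditional and concerns an approximation constant. Ours is conditional, holds for explicit inputs with no objective function, and separates $m\ln m$ from $2^{m^\delta}$.

Several techniques are borrowed. The adversaries in Propositions 1 and 2 follow the classical lower bounds for paging [Fiat *et al.*, 1991]. Charging switches to the logarithm of a total weight is familiar from online learning [Geulen *et al.*, 2010]. Recurrence (1) and its solution occur in the analysis of the Random-Facet simplex rule [Gärtner, 2002].

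Lemma 1 is a variant of standard algebraic PCPs [Ben-Sasson and Sudan, 2008; Dinur and Harsha, 2013], and we claim no novelty for it. Instance-independent queries are studied in [Feige and Jozeph, 2012]. The staggered size thresholds in Lemma 2 were suggested by [Karp *et al.*, 1988] and by priority encoding [Albanese *et al.*, 1996]. Hard-wiring the witnesses of the other instances follows the counterexample argument of [Krajíček *et al.*, 1991]. To our knowledge, the counter construction, Theorem 1, and the revision bounds of Propositions 2 and 3 are new.

## 6 Conclusions & Research Directions

On any stream fixed in advance, subset-minimal explanations can be maintained with about $m\ln m$ expected revisions. Under Hypothesis 1, no polynomial-time explainer comes close. The best worst-case guarantee then lies between $2^{m^\delta}$, for infinitely many $m$, and the bound $e^{2\sqrt m}$ obtained by shuffling the features.

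The exponent $\delta$ in our proof is small, and we do not know whether a polynomial-time explainer can achieve $2^{o(\sqrt m)}$ revisions. It is also open whether polynomial revision bounds can be excluded assuming only $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Finally, the hard streams are adversarially ordered and, of necessity, superpolynomially long in $m$. It remains to identify natural conditions on the classifier under which an efficient explainer is stable for every order of the observations.
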